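\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs,geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\d{\mathrm{d}}
\def\aa{\bm{a}}
\def\ww{\bm{w}}
\def\yy{\bm{y}}
\def\one{\bm{1}}
\def\bxi{\bm{\xi}}
\def\VaR{\mathrm{VaR}}
\def\TT{\mathcal{T}}
\def\LL{\mathcal{L}}
\def\HH{\mathcal{H}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\Large\textbf{VaR of Overlapping Portfolios: Concavity at Every Level for Independent Infinite-Mean Pareto Risks}}
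\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent
Value-at-Risk (VaR) is super-additive at every level for independent infinite-mean Pareto losses. This says nothing about portfolios that are exposed to some of the same losses. We prove that, for any finite number of independent Pareto losses with arbitrary scales and tail indices at most one, VaR at every level is a \emph{concave} function of the non-negative exposure vector. VaR is therefore super-additive for all long portfolios of these losses, however they overlap, and strictly so unless the portfolios are proportional. With two or more Pareto losses, the bound on the indices is necessary. Concavity holds more generally for independent generalized gamma convolutions whose Thorin measures have non-increasing densities. We show that this class contains the beta prime and inverse gamma laws of tail index at most one, as well as the positive stable laws. For additive common-shock models with fixed non-negative loadings on such losses, we deduce super-additivity at all levels and show that the Euler allocation charges every sub-portfolio at least its stand-alone VaR. An example shows that inverted concavity of the margins, a standard condition for diversification penalties, does not imply concavity of VaR.
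\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation and related literature}

Let $\xi_1,\dots,\xi_d$ be losses and consider the capital function
\[
q_p(\ww)=\VaR_p[w_1\xi_1+\dots+w_d\xi_d],\qquad \ww\in[0,\infty)^d .
\]
For elliptical losses and $p\ge1/2$ this function is convex \citep{EMS2002}. That single fact settles how capital behaves under mergers, makes portfolio selection a convex problem, and justifies the Euler allocation. We prove the opposite curvature, at every level, for independent Pareto losses with infinite means.

Much is known about diversification for such losses. Following \citet{Ibragimov2009} for stable laws, \citet{CEW2025} proved that a weighted average of independent, identically distributed infinite-mean Pareto losses stochastically dominates a single one. \citet{Arab2025}, \citet{Mueller2025}, \citet{Vincent2025} and \citet{ChenShneer2026} enlarged the class of margins. \citet{Mohammed2025} and \citet{CLW2026} treated heterogeneous margins and obtained
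\begin{equation}
\label{eq:known}
q_p(\ww)\ \ge\ \sum_{j=1}^d w_j\VaR_p[\xi_j],\qquad \forall p\in(0,1).
\end{equation}
For identically distributed losses, \citet{CHWZ2025} and \citet{CHSZ2025} showed that $q_p$ is Schur-concave. Diversification for infinitely divisible laws is studied by \citet{LiuMao2026}.

Inequality \eqref{eq:known} compares a portfolio with single losses, and Schur-concavity compares it with averages of its own permutations. Neither compares $q_p(\ww+\ww')$ with $q_p(\ww)+q_p(\ww')$ for two general portfolios. Yet this is the comparison that arises when lines of business are hit by common events \citep{Lindskog2003}, or when reinsurers hold shares of the same objects \citep{Kley2016}.

The starting point of this paper is an example of \citet{Mohammed2025}. There, each line is the \emph{maximum} of a common and an idiosyncratic unit Fr\'echet shock, and VaR remains super-additive at all levels. The argument uses max-stability, and it is not available when the shocks are \emph{added}. Super-additivity of all additive shock models built on $\xi_1,\dots,\xi_d$ is exactly concavity of $q_p$. Concavity also bears on a question left open in that paper, the allocation of capital among super-additive lines.

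To our knowledge, concavity at all levels has been established only when the problem reduces to one dimension. For independent positive stable losses with a common index $\alpha$, the function $q_p$ is a multiple of $(\sum_jw_j^\alpha)^{1/\alpha}$; see \citet{Ibragimov2009}. \citet[Theorem~1]{MCL2026} prove concavity when all losses share one multiplicative background risk with an inverted concave law. In the limit $p\uparrow1$, concavity for non-negative regularly varying vectors of index at most one goes back to \citet{Mainik2010}. None of these results covers independent Pareto losses at a fixed level.

\subsection{Contributions}

The paper has three parts.

First, we prove that $q_p$ is concave at every level for independent losses in a class $\TT$, the generalized gamma convolutions with non-increasing Thorin density (Theorem~\ref{thm:main}). The losses may have different laws. For non-degenerate losses, merging two non-proportional portfolios raises VaR strictly at every level. The proof builds the losses gradually from their gamma components. Along this evolution, a conditional variance and its derivative satisfy two transport equations whose source terms have a sign.

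Second, we show that $\TT$ contains the Pareto, beta prime and inverse gamma laws of tail index at most one, and the positive stable laws (Proposition~\ref{prop:margins}). For two or more independent Pareto losses, concavity at all levels is thus equivalent to all means being infinite (Corollary~\ref{coro:pareto}). Concavity is a stronger property than those known before: Example~\ref{example:counter} gives independent losses for which \eqref{eq:known} holds and concavity fails.

Third, we treat lines with fixed non-negative loadings on independent losses in $\TT$. They are VaR super-additive (Corollary~\ref{coro:shocks}), also in cases where the dependence condition of \citet{Mohammed2025} fails. For non-degenerate losses, the Euler allocation is the only full allocation that charges every weighted sub-portfolio at least its stand-alone VaR (Corollary~\ref{coro:euler}).

\subsection{Setting, notation and preliminaries}

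For $p\in(0,1)$, put $\VaR_p[Y]=\inf\{y:\P(Y\le y)\ge p\}$. As in \citet{Mohammed2025}, a vector $(X_1,\dots,X_n)$ is \emph{VaR super-additive} if $\VaR_p[\sum_iX_i]\ge\sum_i\VaR_p[X_i]$ for all $p\in(0,1)$. We call $\xi_1,\dots,\xi_d$ the \emph{factors}. Since $q_p$ is positively homogeneous, it is concave if and only if
\begin{equation}
\label{eq:super}
q_p(\ww+\ww')\ \ge\ q_p(\ww)+q_p(\ww'),\qquad\forall\,\ww,\ww'\in[0,\infty)^d .
\end{equation}
We write $\one=(1,\dots,1)$, $\|\aa\|=\max_j|a_j|$ for $\aa\in\RR^d$, and $|\yy|=\sum_jy_j$ for $\yy\in[0,\infty)^d$.

A variable $\xi\ge0$ is a \emph{generalized gamma convolution} (GGC) if $\E[e^{-s\xi}]=e^{-\psi(s)}$ with
\begin{equation}
\label{eq:ggc}
\psi(s)=cs+\int_0^\infty\log\Bigl(1+\frac sv\Bigr)\,U(\d v).
\end{equation}
Here $c\ge0$ is the drift, and the \emph{Thorin measure} $U$ on $(0,\infty)$ satisfies $\int\log(1+1/v)\,U(\d v)<\infty$. Every such pair $(c,U)$ defines a law. The class was introduced by \citet{Thorin1977} to prove that Pareto laws are infinitely divisible; see \citet[Chapter~3]{Bondesson1992}.

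\begin{definition}
\label{def:T}
The class $\TT$ consists of the GGC laws for which $U(\d v)=u(v)\,\d v$ with $u$ non-increasing on $(0,\infty)$.
\end{definition}

\begin{assumption}
\label{ass}
The factors $\xi_1,\dots,\xi_d$ are independent, and their laws belong to $\TT$.
\end{assumption}

\begin{lemma}
\label{lm:toolkit}
~
\begin{itemize}
\item[(i)] The class $\TT$ is closed under positive scaling, non-negative shifts, independent sums and convergence in distribution.
\item[(ii)] Every non-degenerate law in $\TT$ has infinite mean.
\item[(iii)] A limit in distribution of VaR super-additive vectors is VaR super-additive.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The variable $\lambda\xi$ has Thorin density $\lambda u(\lambda v)$. Shifts change only the drift, and Thorin measures add under independent sums. A limit in distribution of GGCs is a GGC, and the Thorin measures converge vaguely on $(0,\infty)$ \citep[Theorem~3.1.5]{Bondesson1992}. A measure has a non-increasing density exactly when its distributional derivative is non-positive, and this passes to vague limits.

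(ii) The mean is $c+\int_0^\infty u(v)v^{-1}\,\d v$, and $u$ is bounded away from zero near the origin.

(iii) Quantiles converge at all but countably many levels, and they are left-continuous in the level. See also \citet[Theorem~3]{CLW2026}.
\end{proof}

We invert Laplace transforms along the contour $\HH$ formed by the two rays $1+\rho e^{\pm3\pi i/4}$, $\rho\ge0$, oriented upwards. The following standard fact is proved in Appendix~\ref{app:inversion}.

\begin{lemma}
\label{lm:inversion}
Let $\nu$ be a signed Radon measure on $[0,\infty)$ whose Laplace transform $L$ converges absolutely for $\operatorname{Re}s>0$. Suppose that $L$ extends analytically to $\mathbb C\setminus(-\infty,0]$, and that $|L(s)|\le e^{o(|s|)}$ as $|s|\to\infty$ in $|\arg s|\le3\pi/4$. Then $\nu$ has on $(0,\infty)$ the smooth density
\[
t\longmapsto\frac1{2\pi i}\int_\HH e^{st}L(s)\,\d s .
\]
\end{lemma}

Section~\ref{sec:concavity} proves the concavity theorem. Section~\ref{sec:margins} identifies laws to which it applies, Section~\ref{sec:applications} turns to common shocks and capital allocation, and Section~\ref{sec:conclusions} lists open questions.

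\section{VaR concavity}
\label{sec:concavity}

This section proves the following result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold and let $p\in(0,1)$.
\begin{itemize}
\item[(i)] The function $q_p(\ww)=\VaR_p[\ww\cdot\bxi]$ is concave on $[0,\infty)^d$.
\item[(ii)] If all factors are non-degenerate, then \eqref{eq:super} is strict whenever $\ww$ and $\ww'$ are linearly independent.
\end{itemize}
\end{theorem}

\subsection{An exact criterion}

Formula \eqref{eq:curvature} below is due to \citet{GLS2000}. Appendix~\ref{app:curvature} verifies it for our laws, together with the regularity that we need.

\begin{lemma}
\label{lm:curvature}
Let the factors be independent, non-degenerate GGCs without drift. Then $\Phi(\ww,t)=\P(\ww\cdot\bxi\le t)$ is real-analytic on $(0,\infty)^{d+1}$, with $\partial_t\Phi>0$, and $q_p$ is real-analytic on $(0,\infty)^d$.

Fix $\ww\in(0,\infty)^d$ and $\aa\in\RR^d$. For $k=0,1,2$, the measure $\E[(\aa\cdot\bxi)^k;\,\ww\cdot\bxi\in\d t]$ has a smooth density $G_k$ on $(0,\infty)$. At $\varepsilon=0$ and $t=q_p(\ww)$,
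\begin{equation}
\label{eq:curvature}
\frac{\d}{\d\varepsilon}q_p(\ww+\varepsilon\aa)=\frac{G_1}{G_0},
\qquad
\frac{\d^2}{\d\varepsilon^2}q_p(\ww+\varepsilon\aa)=-\frac1{G_0}\,\frac{\partial}{\partial t}\Bigl(G_2-\frac{G_1^2}{G_0}\Bigr).
\end{equation}
\end{lemma}

The expression $G_2-G_1^2/G_0$ is the density of the aggregate at $t$ multiplied by $\operatorname{Var}(\aa\cdot\bxi\mid\ww\cdot\bxi=t)$. Our task is to show that it is non-decreasing in $t$.

\subsection{Building the factors from their gamma components}
\label{subsec:evolution}

Call the factors \emph{regular} if they have no drift and if each Thorin density $u_j$ is continuously differentiable on $[0,\infty)$, non-increasing, not identically zero, and zero on $[T,\infty)$ for some finite $T$. In this subsection and the next, the factors are independent and regular.

Put $r_j(\tau)=u_j(T-\tau)$ for $\tau\in[0,T]$. Each $r_j$ is non-negative and \emph{non-decreasing}. Let $\mu_\tau$ be the finite measure on $[0,\infty)^d$ with
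\begin{equation}
\label{eq:mu}
\int e^{-\bm z\cdot\yy}\,\mu_\tau(\d\yy)=\exp\Bigl\{-\sum_{j=1}^d\int_0^\tau r_j(\sigma)\log(z_j+\tau-\sigma)\,\d\sigma\Bigr\}.
\end{equation}
By \eqref{eq:ggc}, $\mu_\tau$ is a positive multiple of the joint law of independent GGCs with Thorin densities $r_j(\tau-v)$, $0<v<\tau$. Thus $\mu_0$ is the unit mass at the origin, and $\mu_T$ is a multiple of the law of $\bxi$.

For a direction $\aa\in\RR^d$, define the following functions of $\tau$:
\[
R=\sum_jr_j,\qquad A=\sum_jr_ja_j,\qquad B=\sum_jr_ja_j^2 .
\]
Let $L_k(\tau,s)=\int(\aa\cdot\yy)^ke^{-s|\yy|}\mu_\tau(\d\yy)$. Setting $\bm z=s\one+\varepsilon\aa$ in \eqref{eq:mu} and differentiating at $\varepsilon=0$ gives
\begin{equation}
\label{eq:Lk}
L_0=\exp\Bigl\{-\int_0^\tau R(\sigma)\log(s+\tau-\sigma)\,\d\sigma\Bigr\},\qquad L_1=h_1L_0,\qquad L_2=(h_1^2+h_2)L_0,
\end{equation}
where
\[
h_1=\int_0^\tau\frac{A(\sigma)}{s+\tau-\sigma}\,\d\sigma,\qquad
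h_2=\int_0^\tau\frac{B(\sigma)}{(s+\tau-\sigma)^2}\,\d\sigma .
\]

To obtain closed equations we introduce one more parameter. For $\kappa\ge0$ and $t>0$, set
\begin{equation}
\label{eq:Gk}
G_k(\tau,\kappa,t)=\frac1{2\pi i}\int_\HH e^{st}s^{-\kappa}L_k(\tau,s)\,\d s,\qquad k=0,1,2 .
\end{equation}
On $\HH$ we have $|s+\tau-\sigma|\ge1/\sqrt2$, the factor $e^{st}$ decays exponentially, and the remaining factors and their derivatives grow at most polynomially. Hence $G_k$ and all its derivatives in $(\kappa,t)$ are continuously differentiable in $(\tau,\kappa,t)$, and we may differentiate under the integral. By Lemma~\ref{lm:inversion}, for $\kappa>0$ and almost every $t$,
\begin{equation}
\label{eq:Gmoment}
G_k(\tau,\kappa,t)=\int_{|\yy|<t}(\aa\cdot\yy)^k\,\frac{(t-|\yy|)^{\kappa-1}}{\Gamma(\kappa)}\,\mu_\tau(\d\yy).
\end{equation}
So $\kappa$ adds to the aggregate an auxiliary loss with the improper density $x^{\kappa-1}/\Gamma(\kappa)$. At $(\tau,\kappa)=(T,0)$ we recover, up to a common positive constant, the densities of Lemma~\ref{lm:curvature} for $\ww=\one$.

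A superscript $+$ will mean that $\kappa$ is replaced by $\kappa+1$. In particular $\partial_tG_k^+=G_k$. For $\kappa>0$ put
\[
g=G_0,\qquad m=\frac{G_1}{G_0},\qquad V=G_2-\frac{G_1^2}{G_0},\qquad D=m-m^+ .
\]
The quantities $m$, $D$ and $A$ are linear in $\aa$, while $V$ and $B$ are quadratic forms in $\aa$. For a quadratic form $H$, we write $H(\aa,\one)$ for the associated symmetric bilinear form evaluated at $\aa$ and $\one$.

\begin{lemma}
\label{lm:bounds}
For $\tau\in[0,T]$, $\kappa>0$ and $t>0$:
\begin{itemize}
\item[(i)] $0<\kappa g^+\le tg$;
\item[(ii)] $|m|\le t\|\aa\|$ and $0\le V\le t^2\|\aa\|^2g$;
\item[(iii)] $V(\aa,\one)=\kappa g^+D$.
\end{itemize}
\end{lemma}

\begin{proof}
As $s\to+\infty$, $L_0$ decays at most polynomially, so $\mu_\tau(|\yy|<t)>0$ for all $t>0$. Both sides of \eqref{eq:Gmoment} are continuous in $t$ when $\kappa>1$, and therefore $g^+>0$ everywhere. By continuity, it is enough to prove the remaining statements for almost every $t$.

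Let $\pi$ be the positive measure against which $(\aa\cdot\yy)^k$ is integrated in \eqref{eq:Gmoment}. Then $(t-|\yy|)\,\pi=\kappa\pi^+$, which gives (i). We have $|\aa\cdot\yy|\le t\|\aa\|$ on the support of $\pi$, and $V=\int(\aa\cdot\yy-m)^2\,\d\pi\le G_2$. This gives (ii). Finally, $\int(\aa\cdot\yy-m)\,\d\pi=0$, so
\[
V(\aa,\one)=\int(\aa\cdot\yy-m)(|\yy|-t)\,\d\pi=-\kappa\,(G_1^+-mg^+)=\kappa g^+D.\qedhere
\]
\end{proof}

The evolution in $\tau$ is governed by the operator
\[
\LL=\partial_\tau-R(\tau)\,\partial_\kappa+t,
\]
in which the derivatives are taken with $\aa$ held fixed.

\begin{lemma}[Evolution equations]
\label{lm:evolution}
For $\kappa>0$ we have $\LL g=\kappa g^+$ and
\begin{equation}
\label{eq:LV}
\LL V=\kappa V^++\kappa g^+D^2-2Ag^+D+Bg^{++}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $\partial_\tau-\partial_s$ annihilates functions of $s+\tau$. It therefore maps $L_0$ to $-R\,L_0\log s$, maps $h_1$ to $A/s$, and maps $h_2$ to $B/s^2$. By \eqref{eq:Lk}, the operator $\partial_\tau-\partial_s+R\log s$ maps
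\[
L_0\mapsto0,\qquad L_1\mapsto\frac As\,L_0,\qquad L_2\mapsto\frac{2A}s\,L_1+\frac B{s^2}\,L_0 .
\]
Apply the transform \eqref{eq:Gk}. Integration by parts turns $\partial_sL_k$ into $-tG_k+\kappa G_k^+$. Multiplication by $\log s$ becomes $-\partial_\kappa$, and division by $s$ becomes the superscript $+$. Hence
\[
\LL G_0=\kappa G_0^+,\qquad
\LL G_1=\kappa G_1^++AG_0^+,\qquad
\LL G_2=\kappa G_2^++2AG_1^++BG_0^{++}.
\]
By the chain rule, $\LL V=\LL G_2-2m\,\LL G_1+m^2\LL G_0$. It remains to insert
\[
G_2^+-2mG_1^++m^2G_0^+=V^++g^+D^2,\qquad G_1^+-mG_0^+=-g^+D.\qedhere
\]
\end{proof}

\subsection{Two variance inequalities}
\label{subsec:inequalities}

Fix $t>0$. Given $\tau_1\in[0,T]$ and $\kappa_1>0$, the characteristic of $\LL$ that ends at $(\tau_1,\kappa_1)$ is
\[
\kappa(\tau)=\kappa_1+\int_\tau^{\tau_1}R(\sigma)\,\d\sigma\ \ge\ \kappa_1,\qquad0\le\tau\le\tau_1 .
\]
Since $\LL g\ge0$, the function $e^{t\tau}g$ is non-decreasing along it.

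We also let the direction move. Let $\ell$ be a linear form in $\aa$ that depends continuously on $\tau$. The linear equation
\begin{equation}
\label{eq:ode}
\aa'(\tau)=-\ell(\aa(\tau))\,\one
\end{equation}
has a solution on $[0,\tau_1]$ for every terminal value $\aa(\tau_1)$. If $H$ is a quadratic form that is continuously differentiable in $(\tau,\kappa)$, then along the characteristic and this solution
\begin{equation}
\label{eq:transport}
\frac{\d}{\d\tau}\bigl(e^{t\tau}H\bigr)=e^{t\tau}\bigl(\LL H-2\ell(\aa)\,H(\aa,\one)\bigr).
\end{equation}
Thus a term $2\ell(\aa)H(\aa,\one)$ in $\LL H$ can be removed, whatever its sign. This is an elementary instance of the null-vector argument in the maximum principle of \citet{Hamilton1982}. We use it twice.

\begin{proposition}
\label{prop:W}
For all $\tau\in[0,T]$, $\kappa>0$, $t>0$ and $\aa\in\RR^d$,
\[
W:=Bg^+-V\ \ge\ 0 .
\]
\end{proposition}

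\begin{proof}
\noindent\textit{Step 1: the equation for $W$.}
Lemma~\ref{lm:evolution}, applied at $\kappa+1$, gives $\LL g^+=(\kappa+1)g^{++}$. With \eqref{eq:LV} we obtain
\[
\LL W=(\partial_\tau B)\,g^++\kappa W^+-\kappa g^+D^2+2Ag^+D .
\]
By Lemma~\ref{lm:bounds}(iii), $W(\aa,\one)=Ag^+-\kappa g^+D$. Hence
\begin{equation}
\label{eq:LW}
\LL W=(\partial_\tau B)\,g^++\kappa g^+D^2+\kappa W^++2D\,W(\aa,\one).
\end{equation}
The first two terms are non-negative, since $\partial_\tau B=\sum_jr_j'a_j^2\ge0$. Choose $\ell=D$ in \eqref{eq:ode}. Then \eqref{eq:transport} yields
\begin{equation}
\label{eq:dW}
\frac{\d}{\d\tau}\bigl(e^{t\tau}W\bigr)\ \ge\ e^{t\tau}\kappa W^+ .
\end{equation}

\noindent\textit{Step 2: all values of $\kappa$ at once.}
Define
\[
\omega(\tau)=\sup_{\kappa>0,\ \|\aa\|\le1}\frac{\max\{-W,0\}}{g}.
\]
This function is lower semi-continuous, and $0\le\omega\le t^2$ by Lemma~\ref{lm:bounds}(ii).

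Take any $(\tau_1,\kappa_1)$ and any terminal direction with $\|\aa(\tau_1)\|\le1$. Since $|D|\le2t\|\aa\|$, the solution of \eqref{eq:ode} satisfies $\|\aa(\tau)\|\le e^{2tT}$. The definition of $\omega$ and Lemma~\ref{lm:bounds}(i) now give
\[
\kappa W^+\ \ge\ -\omega(\tau)\,e^{4tT}\kappa g^+\ \ge\ -te^{4tT}\omega(\tau)\,g .
\]
At $\tau=0$ we have $V=0$, and so $W\ge0$. Integrate \eqref{eq:dW} over $[0,\tau_1]$, and bound $e^{t\tau}g$ by its value at $\tau_1$. This shows that $W/g\ge-te^{4tT}\int_0^{\tau_1}\omega$ at the terminal point. Taking the supremum,
\[
\omega(\tau_1)\ \le\ te^{4tT}\int_0^{\tau_1}\omega(\tau)\,\d\tau,\qquad\forall\,\tau_1\in[0,T].
\]
By Gronwall's inequality, $\omega\equiv0$.
\end{proof}

This upper bound on $V$ is what is needed to show that $V$ increases with $t$.

\begin{proposition}
\label{prop:Q}
For all $\tau\in[0,T]$, $\kappa>0$, $t>0$ and $\aa\in\RR^d$,
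\[
Q:=\partial_tV\ \ge\ 0 .
\]
\end{proposition}

\begin{proof}
From $\partial_tG_k^+=G_k$ and $g^+D=mg^+-G_1^+$ we get
\[
\partial_tV^+=V+gD^2,\qquad
\partial_t(g^+D)=g^+\partial_tm,\qquad
\partial_t(g^+D^2)=2g^+D\,\partial_tm-gD^2 .
\]
Also $\LL Q=\partial_t(\LL V)-V$. Differentiating \eqref{eq:LV} therefore gives
\[
\LL Q=\kappa V+Bg^+-V+2(\kappa D-A)\,g^+\partial_tm .
\]
By Lemma~\ref{lm:bounds}(iii), $Q(\aa,\one)=\kappa g^+\partial_tm$. Hence
\begin{equation}
\label{eq:LQ}
\LL Q=W+\kappa V+2\Bigl(D-\frac A\kappa\Bigr)Q(\aa,\one).
\end{equation}
Choose $\ell=D-A/\kappa$ in \eqref{eq:ode}. This form is continuous along the characteristic because $\kappa(\tau)\ge\kappa_1>0$. By \eqref{eq:transport}, Proposition~\ref{prop:W} and Lemma~\ref{lm:bounds}(ii),
\[
\frac{\d}{\d\tau}\bigl(e^{t\tau}Q\bigr)=e^{t\tau}(W+\kappa V)\ \ge\ 0 .
\]
At $\tau=0$ we have $Q=0$. Since the terminal point and direction were arbitrary, $Q\ge0$.
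\end{proof}

\begin{remark}
Monotonicity of the Thorin densities has been used only once, for the sign of $\partial_\tau B$ in \eqref{eq:LW}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Drifts and degenerate factors add a linear function to $q_p$. We therefore assume that all factors are non-degenerate and have no drift.

\medskip
\noindent\textit{Step 1: regular factors.}
Take $\tau=T$ in Proposition~\ref{prop:Q} and let $\kappa\downarrow0$. The functions $G_k$ and $\partial_tG_k$ are continuous at $\kappa=0$, and $G_0(T,0,t)>0$ by Lemma~\ref{lm:curvature}. Hence $G_2-G_1^2/G_0$ is non-decreasing in $t$ at $(\tau,\kappa)=(T,0)$. By \eqref{eq:curvature}, the Hessian of $q_p$ at $\one$ is negative semi-definite. For $\ww\in(0,\infty)^d$ the factors $w_j\xi_j$ are again regular, so the same holds at $\ww$. Thus \eqref{eq:super} holds on $(0,\infty)^d$ for every $p$.

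\medskip
\noindent\textit{Step 2: passage to the limit.}
For general $u_j$, take the function equal to $\min\{u_j,N\}$ on $(0,N)$ and to zero on $[N,\infty)$. Let $u_{j,N}(v)$ be its average over $(v,v+1/N)$ against a smooth, compactly supported probability kernel. These densities define regular factors $\bxi_N$. We have $u_{j,N}\le u_j$ and $u_{j,N}\to u_j$ almost everywhere, so $\bxi_N\to\bxi$ in distribution by dominated convergence in \eqref{eq:ggc}.

For $\ww,\ww'\in[0,\infty)^d$, Step~1 shows that the pair
\[
\bigl((\ww+\one/N)\cdot\bxi_N,\ (\ww'+\one/N)\cdot\bxi_N\bigr)
\]
is VaR super-additive. By Lemma~\ref{lm:toolkit}(iii), so is $(\ww\cdot\bxi,\ww'\cdot\bxi)$. This proves (i).

\medskip
\noindent\textit{Step 3: strictness.}
Suppose that \eqref{eq:super} is an equality for linearly independent $\ww$ and $\ww'$. Discard the factors with $w_j+w_j'=0$, and let $P$ be the plane spanned by $\ww$ and $\ww'$. By concavity and homogeneity, $q_p$ agrees with a linear function $\Lambda$ on the cone generated by $\ww$ and $\ww'$. By analyticity, $q_p=\Lambda$ on all of $P\cap(0,\infty)^d$.

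Choose $\yy\neq\bm0$ on an edge of the planar cone $P\cap[0,\infty)^d$. Then $y_j=0$ for some $j$. The variable $Y=\yy\cdot\bxi$ is independent of $\xi_j$, and by Lemma~\ref{lm:curvature} it has a smooth positive density $f_Y$ on $(0,\infty)$. In particular $q_p$ is continuous at $\yy$, so that $q:=q_p(\yy)=\Lambda(\yy)$.

Put $c=w_j+w_j'>0$ and $C=\Lambda(\ww+\ww')$. By Lemma~\ref{lm:toolkit}(ii), there is $N$ such that $Z=c\min\{\xi_j,N\}$ has $\E[Z]>C$. For $\varepsilon>0$, monotonicity of VaR gives
\[
\VaR_p[Y+\varepsilon Z]\le q_p\bigl(\yy+\varepsilon(\ww+\ww')\bigr)=q+C\varepsilon .
\]
Therefore, as $\varepsilon\downarrow0$,
\[
p\le\P(Y+\varepsilon Z\le q+C\varepsilon)=p+\varepsilon f_Y(q)\bigl(C-\E[Z]\bigr)+o(\varepsilon).
\]
This is a contradiction, and (ii) follows.
\end{proof}

\section{The marginal condition}
\label{sec:margins}

\subsection{Standard severity laws}

The laws in Table~\ref{tab:margins} are known to be GGCs. What has to be shown is that their Thorin densities are monotone. Below, $\Gamma_b$ and $\Gamma_\alpha$ denote independent gamma variables with unit scale and the indicated shapes.

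\begin{table}[htb!]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
& Law & Description & Parameters\\
\midrule
(1) & Beta prime & $\Gamma_b/\Gamma_\alpha$ & $b>0$, $0<\alpha\le1$\\
(2) & Pareto (II)/Lomax & $\P(\xi>x)=(1+x)^{-\alpha}$, $x\ge0$ & $0<\alpha\le1$\\
(3) & Pareto (I) & $\P(\xi>x)=x^{-\alpha}$, $x\ge1$ & $0<\alpha\le1$\\
(4) & Inverse gamma & $1/\Gamma_\alpha$ & $0<\alpha\le1$\\
(5) & Unit Fr\'echet; L\'evy & $1/\Gamma_1$; $1/\Gamma_{1/2}$ & \\
(6) & Positive stable & $\E[e^{-s\xi}]=e^{-s^\alpha}$ & $0<\alpha<1$\\
\bottomrule
\end{tabular}
\caption{Laws in $\TT$. Each may be rescaled and shifted to the right.}
\label{tab:margins}
\end{table}

\begin{proposition}
\label{prop:margins}
All laws in Table~\ref{tab:margins} belong to $\TT$.
\end{proposition}

\begin{proof}
Let $\xi=\Gamma_b/\Gamma_\alpha$. Its Laplace transform is
\[
L(s)=\frac{\Gamma(b+\alpha)}{\Gamma(\alpha)}\,\Psi(b,1-\alpha;s),
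\]
where $\Psi$ is Tricomi's function. \citet{IsmailKelker1979} proved that, for $b>0$, $c<1$ and $s>0$,
\[
-\frac{\partial_s\Psi(b,c;s)}{\Psi(b,c;s)}
=\frac{b\,\Psi(b+1,c+1;s)}{\Psi(b,c;s)}
=\int_0^\infty\frac{v^{-c}e^{-v}\,|\Psi(b,c;ve^{i\pi})|^{-2}}{\Gamma(b)\Gamma(b-c+1)}\,\frac{\d v}{v+s}.
\]
Hence $\xi$ is a GGC without drift, and its Thorin density satisfies
\begin{equation}
\label{eq:thorinBP}
\frac1{u(v)}=C_1\,v^{1-\alpha}e^v\,|L(ve^{i\pi})|^2
\end{equation}
for a constant $C_1>0$. Put $\eta=\sqrt{\xi(1+\xi)}$, and let $K_\alpha$ be the modified Bessel function of the second kind. Appendix~\ref{app:product} proves that
\begin{equation}
\label{eq:modulus}
|L(ve^{i\pi})|^2=\frac2{\Gamma(\alpha)}\,\E\bigl[e^{2v\xi}(v\eta)^\alpha K_\alpha(2v\eta)\bigr].
\end{equation}
With $\chi(y)=ye^yK_\alpha(y)$, equations \eqref{eq:thorinBP} and \eqref{eq:modulus} combine to
\[
\frac1{u(v)}=C_2\,\E\bigl[\eta^{\alpha-1}\,e^{v(1+2\xi-2\eta)}\,\chi(2v\eta)\bigr],\qquad C_2>0 .
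\]
The exponential increases in $v$, because $(1+2\xi)^2=1+4\eta^2$. It remains to check that $\chi$ increases. In the formula $K_\alpha(y)=\int_0^\infty e^{-y\cosh z}\cosh(\alpha z)\,\d z$, substitute $x=y(\cosh z-1)$. This gives
\[
\chi(y)=\int_0^\infty e^{-x}\,h(x/y)\,\d x,\qquad\text{where}\quad h(\cosh z-1)=\frac{\cosh(\alpha z)}{\sinh z}.
\]
For $\alpha\le1$ the last ratio has logarithmic derivative $\alpha\tanh(\alpha z)-\coth z<0$. So $h$ decreases, $\chi$ increases, and $u$ decreases. This proves row~(1).

Row~(2) is the case $b=1$, and row~(3) is a shift of row~(2). Row~(4) follows from Lemma~\ref{lm:toolkit}(i), since $\Gamma_b/(b\Gamma_\alpha)\to1/\Gamma_\alpha$ in distribution as $b\to\infty$. Row~(5) is contained in row~(4). In row~(6) the Thorin density is $\pi^{-1}\alpha\sin(\pi\alpha)\,v^{\alpha-1}$.
\end{proof}

\subsection{Sharpness}

For Pareto factors the result is a characterization.

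\begin{corollary}
\label{coro:pareto}
Let $d\ge2$, and let $\xi_1,\dots,\xi_d$ be independent Pareto variables of type I or II, with arbitrary scales and with indices $\alpha_1,\dots,\alpha_d>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $q_p$ is concave on $[0,\infty)^d$ for every $p\in(0,1)$;
\item[(ii)] inequality \eqref{eq:known} holds for every $\ww\in[0,\infty)^d$;
\item[(iii)] $\alpha_j\le1$ for every $j$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and Proposition~\ref{prop:margins} give (iii)$\Rightarrow$(i), and \eqref{eq:super} gives (i)$\Rightarrow$(ii). Suppose that $\alpha_j>1$, and take $i\ne j$. Choose $p$ and $x$ with $\E[\xi_j]<x<\VaR_p[\xi_j]$, and put $q=\VaR_p[\xi_i]$. The density $f_i$ of $\xi_i$ is bounded, and it is continuous and positive at $q$. By dominated convergence,
\[
\P(\xi_i+\varepsilon\xi_j\le q+\varepsilon x)=p+\varepsilon f_i(q)\bigl(x-\E[\xi_j]\bigr)+o(\varepsilon).
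\]
For small $\varepsilon>0$ this exceeds $p$. Then $\VaR_p[\xi_i+\varepsilon\xi_j]\le q+\varepsilon x$, which contradicts (ii).
\end{proof}

Outside the Pareto family, (ii) does not imply (i).

\begin{example}
\label{example:counter}
Let $\xi_1,\xi_2,\xi_3$ be independent, with $\P(\xi_j>x)=\frac12\min\{1,1/x\}$ for $x>0$. Each factor is zero with probability $\frac12$, and is otherwise Pareto~(I) with index one. The map $x\mapsto\P(\xi_j>1/x)$ is concave, which is the inverted concavity of \citet{CHSZ2025}. Also $x\,\P(\xi_j>x)$ is non-decreasing, so \eqref{eq:known} holds by \citet[Theorem~4]{CLW2026}.

Take $\ww=(\sigma,\sigma,\rho)$ with $0<\sigma<\frac12$ and $1-\sigma<\rho<1$. If $\xi_3>0$, the event $\{\ww\cdot\bxi\le1\}$ requires $\xi_1=\xi_2=0$. The sum of two independent Pareto~(I) variables of index one exceeds $x\ge2$ with probability $2/x+2x^{-2}\log(x-1)$. Consequently
\[
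\P(\ww\cdot\bxi\le1)=\frac{\varphi(\sigma)}2+\frac{1-\rho}8,
\qquad
\varphi(\sigma)=1-\sigma-\frac{\sigma^2}2\log\Bigl(\frac1\sigma-1\Bigr).
\]
As $\sigma\downarrow0$ we have $\varphi''(\sigma)=\log\sigma+O(1)$, so $\varphi$ is strictly concave near zero.

Choose two such vectors $\ww$ and $\ww'$, with small and close values $\sigma\ne\sigma'$, and with $\rho$ and $\rho'$ adjusted so that both give the same probability $p$. Their midpoint gives a probability larger than $p$. All three distribution functions are continuous and strictly increasing near $1$. Hence
\[
q_p(\ww+\ww')<2=q_p(\ww)+q_p(\ww').
\]
\end{example}

\section{Common shocks and capital allocation}
\label{sec:applications}

Consider $n$ lines of business with fixed exposure vectors $\ww^{(1)},\dots,\ww^{(n)}\in[0,\infty)^d$, and put
\begin{equation}
\label{eq:lines}
X_i=\ww^{(i)}\cdot\bxi,\qquad S=\sum_{i=1}^nX_i .
\end{equation}
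A factor may affect one line, several lines or all of them.

\begin{corollary}
\label{coro:shocks}
Under Assumption~\ref{ass}, the vector $(X_1,\dots,X_n)$ in \eqref{eq:lines} is VaR super-additive. If the factors are non-degenerate and two of the exposure vectors are linearly independent, the inequality is strict at every level.
\end{corollary}

\begin{proof}
Apply \eqref{eq:super} repeatedly. For strictness, merge a linearly independent pair first and use Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{example}[An additive catastrophe shock]
\label{example:shock}
Let $\xi_0,\dots,\xi_n$ be independent Pareto~(II) variables with unit scale and index $\alpha\le1$. Put $X_i=\rho_i\xi_0+\sigma_i\xi_i$, with $\rho_i,\sigma_i>0$ and $n\ge2$. By Corollary~\ref{coro:shocks}, VaR is strictly super-additive at every level.

The criterion of \citet{Mohammed2025} requires negative simplex dependence, that is, $\P(S\le t)\le\prod_i\P(X_i\le t)$ for all $t\ge0$. Tails of independent regularly varying losses add, so as $t\to\infty$,
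\[
t^\alpha\,\P(S>t)\to\Bigl(\sum_i\rho_i\Bigr)^\alpha+\sum_i\sigma_i^\alpha,
\qquad
t^\alpha\Bigl(1-\prod_i\P(X_i\le t)\Bigr)\to\sum_i\rho_i^\alpha+\sum_i\sigma_i^\alpha .
\]
For $\alpha<1$ the first limit is the smaller one. Thus the model is not negative simplex dependent.
\end{example}

For sub-additive risk measures, the Euler allocation charges no coalition more than its stand-alone capital \citep{Denault2001}. The same supporting-hyperplane argument now gives the reverse inequality for VaR.

\begin{corollary}
\label{coro:euler}
Let Assumption~\ref{ass} hold with non-degenerate factors, each held by at least one line in \eqref{eq:lines}. Fix $p\in(0,1)$ and put $k_i=\E[X_i\mid S=\VaR_p[S]]$, using the continuous version of the conditional mean. Then $(k_1,\dots,k_n)$ is the only vector such that
\[
\sum_{i=1}^nk_i=\VaR_p[S]
\qquad\text{and}\qquad
\sum_{i=1}^n\lambda_ik_i\ \ge\ \VaR_p\Bigl[\sum_{i=1}^n\lambda_iX_i\Bigr],\quad\forall\,\bm\lambda\in[0,\infty)^n .
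\]
\end{corollary}

\begin{proof}
The function $f(\bm\lambda)=q_p(\sum_i\lambda_i\ww^{(i)})$ is concave and positively homogeneous. By Lemma~\ref{lm:curvature}, applied after removing the drifts, it is differentiable at $\one$ with gradient $(k_1,\dots,k_n)$. Euler's identity gives the first property, and the tangent plane at $\one$ gives the second. Conversely, if $\bm k'$ has both properties, then $\bm\lambda\cdot\bm k'-f(\bm\lambda)$ is minimal at the interior point $\one$. Hence $\bm k'=\nabla f(\one)$.
\end{proof}

Concavity also describes portfolio selection under constraints.

\begin{corollary}
\label{coro:selection}
Under Assumption~\ref{ass}:
\begin{itemize}
\item[(i)] on every polytope in $[0,\infty)^d$, the minimum of $q_p$ is attained at a vertex;
\item[(ii)] for every $t$, the function $\ww\mapsto\P(\ww\cdot\bxi>t)$ is quasi-concave on $[0,\infty)^d$.
\end{itemize}
\end{corollary}

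\begin{proof}
Part (i) holds for every concave function. For (ii), $\P(\ww\cdot\bxi>t)>1-p$ is equivalent to $q_p(\ww)>t$, which defines a convex set.
\end{proof}

When the factors are gains, part (ii) says that a constraint on the probability of exceeding a target defines a convex set of long portfolios, at any confidence level.

\section{Conclusions}
\label{sec:conclusions}

For independent factors with non-increasing Thorin densities, VaR is concave in the non-negative exposures at every level. This covers all infinite-mean Pareto laws, with different indices and scales. On the cone of long portfolios of such factors, VaR therefore satisfies the reverse of the sub-additivity axiom. Additive common shocks with fixed loadings cannot produce a diversification benefit, and the Euler allocation passes the penalty on to every sub-portfolio.

We have not characterized the margins for which concavity holds. In particular, we do not know whether the Fr\'echet and log-logistic laws of index below one belong to $\TT$, or whether the conclusion of Theorem~\ref{thm:main} holds for compound Poisson sums of infinite-mean Pareto~(II) claims. Example~\ref{example:counter} shows that an answer must use more than inverted concavity of the factors. The case of two-sided factors is also open.

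\appendix

\section{Proofs of the analytic lemmas}

\subsection{Proof of Lemma~\ref{lm:inversion}}
\label{app:inversion}

\begin{proof}
The continuous function $N(t)=\int\max\{t-x,0\}\,\nu(\d x)$ has Laplace transform $L(s)/s^2$. This transform is integrable on the line $\operatorname{Re}s=1$, so $N(t)$ is the integral of $e^{st}L(s)/(2\pi is^2)$ over that line.

Fix $t>0$. The function $e^{st}L(s)$ is bounded on the line and on $\HH$. It has at most exponential growth in the two sectors between them, each of opening $\pi/4$. By the Phragm\'en--Lindel\"of principle, it is bounded in these sectors. The factor $s^{-2}$ then allows us to move the line to $\HH$. Differentiating twice in $t$ gives the result, since $N''=\nu$ on $(0,\infty)$ in the sense of distributions.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:curvature}}
\label{app:curvature}

\begin{proof}
Let $\psi_j$ be the exponent \eqref{eq:ggc} of $\xi_j$. It is analytic off $(-\infty,0]$, with $\psi_j'(s)=\int(v+s)^{-1}U_j(\d v)$. In the sector $|\arg s|\le7\pi/8$ we have $|v+s|\ge c_0(v+|s|)$ for some $c_0>0$. Hence, as $|s|\to\infty$ in this sector, $\psi_j'$ and $\psi_j''$ tend to zero and $\psi_j(s)=o(|s|)$. Lemma~\ref{lm:inversion} shows that $\ww\cdot\bxi$ has a density on $(0,\infty)$, and that
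\begin{equation}
\label{eq:Phi}
\Phi(\ww,t)=\frac1{2\pi i}\int_\HH\exp\Bigl\{st-\sum_j\psi_j(w_js)\Bigr\}\frac{\d s}s .
\end{equation}
The integral converges uniformly in a complex neighbourhood of each point of $(0,\infty)^{d+1}$. So $\Phi$ is analytic. There is no atom at zero, because $\psi_j(s)\to\infty$ as $s\to+\infty$.

A GGC is self-decomposable \citep[Section~3.1]{Bondesson1992}, and hence unimodal \citep{Yamazato1978}. A continuous unimodal density that vanishes at a point of $(0,\infty)$ vanishes on an interval, which analyticity excludes. Thus $\partial_t\Phi>0$. The equation $\Phi(\ww,q_p(\ww))=p$ and the implicit function theorem show that $q_p$ is analytic.

The transform $L_k(s)=\E[(\aa\cdot\bxi)^ke^{-s\ww\cdot\bxi}]$ is $L_0(s)$ times a polynomial in the $\psi_j'(w_js)$ and $\psi_j''(w_js)$. So Lemma~\ref{lm:inversion} applies to it and yields $G_k$. Replace $\ww$ by $\ww+\varepsilon\aa$ in \eqref{eq:Phi}. The $k$-th derivative of $\E[e^{-s(\ww+\varepsilon\aa)\cdot\bxi}]$ at $\varepsilon=0$ is $(-s)^kL_k(s)$, and therefore
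\[
\partial_t\Phi=G_0,\qquad\partial_\varepsilon\Phi=-G_1,\qquad\partial_\varepsilon^2\Phi=\partial_tG_2 .
\]
Differentiate $\Phi(\ww+\varepsilon\aa,q(\varepsilon))=p$ twice, where $q(\varepsilon)=q_p(\ww+\varepsilon\aa)$. With $m=G_1/G_0$, this gives $q'(0)=m$ and
\[
-G_0\,q''(0)=\partial_tG_2-2m\,\partial_tG_1+m^2\partial_tG_0=\partial_t\bigl(G_2-G_1^2/G_0\bigr).\qedhere
\]
\end{proof}

\section{Computations for Section~\ref{sec:margins}}
\label{app:product}

We prove \eqref{eq:modulus}. Integral formulas of this kind for products of confluent hypergeometric functions are classical \citep{Buchholz1969}. We derive the one that we need.

The beta prime variable $\xi$ has density $x^{b-1}(1+x)^{-b-\alpha}/\mathrm B(b,\alpha)$. Conditioning on $\Gamma_\alpha$ gives a second expression for its Laplace transform:
\begin{equation}
\label{eq:kummer}
L(s)=\E\bigl[(1+s/\Gamma_\alpha)^{-b}\bigr]=\frac{s^\alpha}{\Gamma(\alpha)}\int_0^\infty e^{-sx}x^{b+\alpha-1}(1+x)^{-b}\,\d x .
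\end{equation}
Put $k(y)=\E[e^{-y/\Gamma_\alpha}]=2y^{\alpha/2}K_\alpha(2\sqrt y)/\Gamma(\alpha)$. We claim that, for $s,s'>0$,
\begin{equation}
\label{eq:product}
L(s)L(s')=\E\bigl[e^{-(s+s')\xi}\,k(ss'\eta^2)\bigr].
\end{equation}
The right-hand side, multiplied by $\mathrm B(b,\alpha)\Gamma(\alpha)$, equals
\[
\int_0^\infty\!\!\int_0^\infty\frac{z^{b-1}\gamma^{\alpha-1}}{(1+z)^{b+\alpha}}
\exp\Bigl\{-\gamma-(s+s')z-\frac{ss'z(1+z)}\gamma\Bigr\}\,\d z\,\d\gamma .
\]
Substitute $x=z+\gamma/s$ and $x'=z+sz(1+z)/\gamma$. This is a bijection of $(0,\infty)^2$. With $\delta=1+x+x'$, we have
\[
z=\frac{xx'}\delta,\qquad
1+z=\frac{(1+x)(1+x')}\delta,\qquad
\gamma=\frac{sx(1+x)}\delta,\qquad
\d z\,\d\gamma=\frac{sx(1+x)}{\delta^2}\,\d x\,\d x' .
\]
The exponent becomes $-sx-s'x'$, and the powers of $\delta$ cancel. The integral factorizes as
\[
s^\alpha\int_0^\infty e^{-sx}\frac{x^{b+\alpha-1}}{(1+x)^{b}}\,\d x\ \int_0^\infty e^{-s'x'}\frac{(x')^{b-1}}{(1+x')^{b+\alpha}}\,\d x' .
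\]
By \eqref{eq:kummer}, this proves \eqref{eq:product}.

Now fix $v>0$. For purely imaginary $\vartheta$, formula \eqref{eq:product} reads
\[
L(ve^{i\vartheta})\,L(ve^{-i\vartheta})=\E\bigl[e^{-2v\xi\cos\vartheta}\,k(v^2\eta^2)\bigr].
\]
We have $k\le1$, $\eta\ge\xi$, and $k(v^2\eta^2)=O(\eta^{\alpha-1/2}e^{-2v\eta})$ as $\eta\to\infty$. Both sides are therefore analytic on the open set $\{|\operatorname{Re}\vartheta|<\pi,\ \operatorname{Re}\cos\vartheta>-1\}$. Each point of this set is joined to the imaginary axis by a horizontal segment inside the set, so the identity holds throughout it. Let $\vartheta\uparrow\pi$ through real values. The left-hand side tends to $|L(ve^{i\pi})|^2$, and monotone convergence on the right-hand side gives \eqref{eq:modulus}.

\end{document}
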